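# Near-Optimal Inference Attacks Against LDP-Protected Clients in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest federated learning server can craft weights so that a client's gradient reveals whether a target record was used in training. Under local differential privacy (LDP), the polynomial-time guarantee of Nguyen et al. (2025) is useful only when the mechanism often leaves a record unchanged.

We give an attack that competes with the best possible adversary on every data distribution. Let $A^*$ be the advantage of a fully informed adversary with unlimited time against $n$ independent records. A softmax head built from $m$ reference samples has advantage at least $1-\sqrt{1-A^*}-3\sqrt{n/(m+1)}$. Under $\varepsilon$-LDP it also comes within $\sinh(\varepsilon/2)/\sqrt{m+1}$ of $A^*$ itself. If one-way functions exist, no larger function can replace $1-\sqrt{1-A^*}$ in a polynomial-time guarantee valid for all $n$. Unconditionally, $\Omega(n)$ reference samples are necessary.

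## 1. Introduction

In federated learning (FL), clients keep their records and send gradients to a server. In an *active membership inference* (AMI) attack, the server chooses the model so that these gradients expose membership. A client can defend itself by passing each record through an LDP mechanism $\mathcal M$ before training.

Nguyen, Vu, Nguyen and Thai (2025) analyzed an attack on fully connected (FC) layers in this setting. For $n$ records from an alphabet of size $K$, their Theorem 1 gives

$$
\mathbf{Adv}\ \ge\ 1-\frac{n+K-1}{K-1}\,P,\qquad P=\Pr[\mathcal M(X)\ne X].\tag{1}
$$

Their Theorem 2 bounds the advantage from above by $\tanh(\varepsilon/2)$.

The gap between these bounds can be almost all of $[0,1]$. The attack behind (1) looks for an exact copy of the target, and a mechanism that flips bits in a long embedding almost never produces one. Moreover, (1) is vacuous for every $\varepsilon$-LDP mechanism once $n\ge e^\varepsilon$ (Section 5).

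This paper determines how much of the available leakage an efficient server can be guaranteed to extract. Our contributions are the following.

- We construct an FC-based adversary whose advantage is at least $1-\sqrt{1-A^*}\ge A^*/2$, up to an additive error $\eta$. It uses $O(n/\eta^2)$ reference samples, whatever the dimension, alphabet or privacy budget. For bounded budgets it approaches $A^*$ itself (Theorem 1).
- In the setting of (1), we obtain both this guarantee and (1), up to $\eta$, for every alphabet size (Theorem 2).
- We show that the function $1-\sqrt{1-A^*}$ is optimal under one-way functions, and that the number of samples is optimal in $n$ (Theorems 3 and 4).
- We carry the attack over to one attention head with prompt tokens, with no separation assumption on the data (Theorem 5).

## 2. Background and Related Works

**Federated Learning with Local Differential Privacy.** Let $k(y\mid x)$ be the output density of $\mathcal M$ on input $x$. We assume that it is positive. For an LDP mechanism this only means discarding outputs that never occur.

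**Definition 1.** $\mathcal M$ is $\varepsilon$-LDP if $k(y\mid x)\le e^\varepsilon k(y\mid x')$ for all $x,x',y$.

**Membership Inference Attacks in FL.** Active attacks go back to Nasr et al. (2019). Nguyen et al. (2023) train a neuron on reference data and give a condition that certifies its success. Vu et al. (2024) construct explicit FC and attention attacks on unprotected data, which Nguyen et al. (2025) analyze under LDP. The last paper is the closest to ours. To our knowledge, no earlier efficient AMI attack has a guarantee relative to the optimal adversary for general mechanisms and distributions.

**Optimal Tests and Reference Samples.** Sablayrolles et al. (2019) study Bayes-optimal membership tests, and Zarifzadeh et al. (2024) calibrate likelihood ratios against population samples. Haghifam et al. (2025) show that, for noisy Gaussian mean estimation, competing with an informed attacker can require far more than $n$ reference samples. Theorem 1 shows that $O(n)$ samples give a constant advantage whenever an informed attacker has one, provided the noise is local and its likelihood is known.

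**Borrowed Ideas.** The likelihood ratio (2) below is known from the shuffle model; see Balle et al. (2019) and Su et al. (2025). Evaluating it requires the marginal density of the protected data, which can be intractable. Normalizing a score against independent samples is the idea of InfoNCE (van den Oord et al., 2018). Our Lemma 1 adapts the Jensen argument of Yassaee et al. (2013) for likelihood decoding. Lemma 2 uses a leave-one-out comparison familiar from Stein's method.

## 3. AMI Attacks

### 3.1 AMI threat models

The client holds $X_1,\dots,X_n$ and forms $Y_i=\mathcal M(X_i)$ independently. A fair bit $b$ decides whether the target $T$ is a uniformly chosen record ($b=1$) or a non-member ($b=0$). The server sees $T$, chooses a model, receives its gradient on $Y=(Y_1,\dots,Y_n)$, and outputs $b'$. Its advantage is

$$\mathbf{Adv}=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0].$$

We use two versions of this game.

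- In the **i.i.d. game** (Yeom et al., 2018), the records and the non-member are independent draws from $\mathcal D$.
- In the **distinct game** of Nguyen et al. (2025), repeated values are redrawn.

Let $\kappa$ be the probability of a repeat among $n+1$ independent draws. The games can be coupled to agree except with probability $\kappa$, so every advantage differs between them by at most $2\kappa$. They coincide when $\mathcal D$ has no atoms.

In either game, $A^*$ denotes the largest advantage of any randomized test of $(T,Y)$. It bounds the advantage of every AMI adversary. Put

$$\mu(y)=\mathbb E_{X\sim\mathcal D}\,k(y\mid X),\qquad w(x,y)=k(y\mid x)/\mu(y).$$

In the i.i.d. game, the law of $(T,Y)$ under $b=1$ has density $L$ with respect to its law under $b=0$, where

$$
L=\frac1n\sum_{i=1}^n w(T,Y_i).\qquad\text{Hence}\quad 1-A^*=\mathbb E[\min(L,1)\mid b=0].\tag{2}
$$

### 3.2 FC-based AMI adversary

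The server knows the mechanism. Write $\log k(y\mid x)=\ell_x(y)+g(y)$. We say that $\mathcal M$ has **likelihood size $s$** if $\ell_x$ is computed by an FC ReLU network with at most $s$ nonzero parameters, which can be written down from $x$ in time $O(s)$. This notion affects only the running time. As in the earlier analyses, we use exact real arithmetic.

Common mechanisms on $d$ coordinates have $s=O(d)$:

- For Gaussian noise, $\ell_x$ is affine.
- If the output bits are independent given $x$, then $\ell_x$ is affine in those bits. This covers BitRand, OME and a single RAPPOR report.
- For generalized randomized response, $\ell_x(y)=\varepsilon\,\mathrm{ReLU}(1-\|y-x\|_1/\Delta)$, where $\Delta$ is the minimum distance in the alphabet. This is the two-layer block of Vu et al. (2024).

Let $N=m+1$. The adversary $\mathcal A_{\rm SM}$ has three components.

**AMI initialization.** Choose a classifier with $N$ logits and cross-entropy loss $\mathcal L$, summed over the records. Class $0$ is not a label of the client's task.

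**AMI attack.** Set $Z_0=T$ and draw $Z_1,\dots,Z_m$ independently from $\mathcal D$. Make logit $j$ equal to $\ell_{Z_j}(y)+\theta_j$, with bias $\theta_j=0$. This takes time $O(ms)$.

**AMI guess.** Compute

$$
t=\frac Nn\,\frac{\partial\mathcal L}{\partial\theta_0}
=\frac1n\sum_{i=1}^n\frac{k(Y_i\mid T)}{\frac1N\sum_{j=0}^m k(Y_i\mid Z_j)},\tag{3}
$$

and output $1$ if $t>\tau$, where $\tau$ is a threshold.

The labels do not enter (3). If the task needs more classes, one reference logit can be split into $C$ copies, each shifted by $-\log C$. When $\ell_x$ is affine, the whole model is a single linear classification layer.

### 3.3 Attention-based AMI adversary

The summands of (3) are also attention weights, up to the factor $N$. The protected pattern is the query, and the keys encode $Z_0,\dots,Z_m$. The server can supply these keys as prompt tokens. Appx. E gives the weights.

## 4. Privacy Leakage Analysis

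### 4.1 FC-based AMI on LDP-Protected Data

**Theorem 1.** *Consider the i.i.d. game with any $\mathcal D$, $\mathcal M$ and $n,m\ge1$. Put $\delta=n/(m+1)$.*

*(a) For some threshold $\tau$,*
$$\mathbf{Adv}(\mathcal A_{\rm SM})\ \ge\ 1-\sqrt{1-A^*}-3\sqrt\delta .$$
*The untuned choice $\tau=\max(1,2\xi)$, with $\xi$ uniform on $[0,1]$, gives advantage at least $A^*/2-3\sqrt\delta$.*

*(b) If $\mathcal M$ is $\varepsilon$-LDP, then $\tau=1$ gives*
$$\mathbf{Adv}(\mathcal A_{\rm SM})\ \ge\ A^*-\frac{\sinh(\varepsilon/2)}{\sqrt{m+1}} .$$

*(c) If some test of $(T,Y)$ has false-positive rate at most $\alpha$ and false-negative rate at most $\beta$, then $\tau=(\alpha+\delta)^{-1/2}$ gives*
$$\mathbf{Adv}(\mathcal A_{\rm SM})\ \ge\ 1-\beta-2\sqrt{\alpha+\delta}.$$

(Proof in Appx. A.)

Part (b) holds because the denominator in (3) concentrates around $\mu(Y_i)$. For large budgets it need not concentrate, since $\mu(y)$ may be dominated by inputs that no polynomial sample contains. Part (a) does not require concentration. Roughly, the mass that the references miss is mass on which a true member stands out from all of them. The proof balances this gain against the error in the denominator.

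**Remark 1. Choosing the threshold.** The server can simulate the game $O(\eta^{-2})$ times under each value of $b$ and take the empirically best threshold. By the Dvoretzky–Kiefer–Wolfowitz inequality, this loses at most $\eta$ in expectation.

We next turn to the setting of (1), where repeated draws may be frequent.

**Theorem 2.** *Consider the distinct game with $\mathcal D$ uniform on an alphabet $\mathcal X\subset\mathbb R^d$ of size $K>n$. Let $\mathcal M:\mathcal X\to\mathcal X$ be $\varepsilon$-LDP, with likelihood size $s$ and rational transition probabilities. For every $\eta\in(0,1)$ there is an FC-based adversary with*

$$
\mathbf{Adv}\ \ge\ \max\Big\{1-\sqrt{1-A^*},\ \ 1-\frac{n+K-1}{K-1}P\Big\}-\eta .
$$

*Its running time is polynomial in $n,d,s,1/\eta$ and the bit length of the transition probabilities. If the time may also be polynomial in $e^\varepsilon$, then $\mathbf{Adv}\ge A^*-\eta$.* (Proof in Appx. B.)

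**Remark 2. Uniformity.** The proof of (1) treats the non-member as uniform over the other symbols, and (1) can fail without this. Split a large alphabet into pairs. Let $\mathcal M$ output a random element of the input's pair, mixed with a tiny uniform component. If $n=1$ and $\mathcal D$ is uniform on one pair, then $A^*=0$, although the right side of (1) is close to $1/2$.

The next elementary bound sharpens $\tanh(\varepsilon/2)$ in the i.i.d. game. Its decay in $n$ is the familiar effect of amplification by shuffling (Balle et al., 2019), and we include it for comparison.

**Proposition 1.** *In the i.i.d. game under $\varepsilon$-LDP,*
$$A^*\le\min\Big\{\tanh(\varepsilon/4),\ \frac{\sinh(\varepsilon/2)}{2\sqrt n}\Big\}.$$
(Proof in Appx. A.4.)

### 4.2 Limits of Efficient Adversaries

We call an adversary *efficient* if it runs in probabilistic polynomial time, including the computation of the gradient it requests.

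**Theorem 3.** *Assume that one-way functions exist. Fix $n\ge1$ and a rational $\rho\in(0,1)$. There are efficiently samplable distributions $\mathcal D_\lambda$ and $O(\lambda)$-LDP mechanisms of likelihood size $O(\lambda)$ with the following property. In both games, as $\lambda\to\infty$,*
$$1-A^*\le\rho^2+o(1),$$
*while every efficient adversary has*
$$1-\mathbf{Adv}\ge 1-(1-\rho/n)^n-o(1).$$
(Proof in Appx. C.)

**Remark 3. Tightness of Theorem 1(a).** For $n=1$, Theorem 3 gives $\mathbf{Adv}\le1-\sqrt{1-A^*}+o(1)$. So the whole curve is optimal, including the factor $1/2$ at small advantage. For every $n$, the error $1-\mathbf{Adv}$ is at least $\rho-\rho^2/2-o(1)$. So the square root and its leading constant are optimal as $A^*\to1$.

**Theorem 4.** *For all $n,m\ge1$ and $\gamma\in(0,1/3)$, there are an LDP mechanism with finite budget and a finite family of distributions such that, in the i.i.d. game:*

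1. *every member of the family has $A^*\ge1-3\gamma$;*
2. *every adversary that learns about the distribution only through $m$ reference samples has advantage at most $\gamma^{-1}\sqrt{m/n}+\gamma$ on some member, even with unlimited time.*

(Proof in Appx. D.)

### 4.3 Attention-based AMI on LDP-Protected Data

Suppose each record consists of $N_X$ i.i.d. patterns, perturbed independently. The target is a uniformly chosen pattern or a fresh one. This is the i.i.d. game with $nN_X$ items.

**Theorem 5.** *If $\ell_x$ is affine, one self-attention head with $m+1$ prompt tokens attains each bound of Theorem 1, with $n$ replaced by $nN_X$, up to an arbitrarily small loss.* (Proof in Appx. E.)

Unlike Theorem 3 of Nguyen et al. (2025), this needs neither separated patterns nor bounded noise. It does need prompt tokens and a wider embedding, which their attack does not.

## 5. Worked Examples

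We report no experiments. The following calculations compare the bounds directly.

**Bit flipping.** Let $\mathcal D$ be uniform on $\{0,1\}^d$, and flip each bit with a fixed probability $q\in(0,1/2)$. Let $n$ be polynomial in $d$, so that $\kappa\to0$. The right side of (1) is at most $(1-q)^d$, which tends to $0$.

Consider the test that accepts when some $Y_i$ is within Hamming distance $(q+\frac12)d/2$ of $T$. By Hoeffding's inequality and a union bound, both of its error rates tend to $0$. Theorem 1 therefore gives advantage tending to $1$ whenever $m/n\to\infty$.

**Fixed budget.** For uniform data, sum $k(x\mid x)\le e^\varepsilon k(x\mid x')$ over all pairs $x'\ne x$. This gives $(K-1)(1-P)\le e^\varepsilon P$. Hence the right side of (1) is at most
$$\frac{e^\varepsilon-n}{e^\varepsilon+K-1}$$
for every $\varepsilon$-LDP mechanism.

Now let $\mathcal D$ be uniform on $\mathbb Z_K$, with $K\ge n^3$ and $K/(e^\varepsilon+1)$ an integer. Let $\mathcal M$ give weight $e^\varepsilon$ to the $K/(e^\varepsilon+1)$ consecutive symbols starting at $x$, and weight $1$ to the others. Then $w(T,Y_i)$ takes the values $(1+e^{\pm\varepsilon})/2$ and has variance $\sinh^2(\varepsilon/2)$. For fixed $\varepsilon$, the central limit theorem gives
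$$A^*\sim\frac{\sinh(\varepsilon/2)}{\sqrt{2\pi n}}$$
in both games. This matches Proposition 1 up to a constant. By Theorem 1(b), our attack obtains a $1-o(1)$ fraction of $A^*$ when $m/n\to\infty$, whereas (1) is negative.

## 6. Conclusion

A server that knows the mechanism and has a linear number of reference samples can extract at least half of the membership leakage that LDP leaves, up to a small additive error. Under one-way functions, the factor one half cannot be improved in general.

Two questions remain. We do not determine the best constant at small advantage for a fixed $n\ge2$. We also do not treat the distinct game for non-uniform distributions with frequent repeats.

## Appendix A. Proof of Theorem 1 on the Vulnerability of LDP-Protected Data

All expectations in this appendix are under $b=0$. Thus $Z_0,\dots,Z_m\sim\mathcal D$ and $Y_1,\dots,Y_n\sim\mu$ are independent. The function $w$ has mean $1$ in each argument when the other is fixed, and $\mathbb EL=1$.

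Put $e^*=1-A^*$. An adversary that accepts with probability $\varphi$ satisfies
$$1-\mathbf{Adv}=\mathbb E[\varphi+(1-\varphi)L].$$

Define
$$S_i=\frac1N\sum_{j=0}^m w(Z_j,Y_i),\qquad u_i=\frac{w(T,Y_i)}{S_i}.$$
Then $t=\frac1n\sum_iu_i$ and $L=\frac1n\sum_iS_iu_i$. Given $Y$, the $Z_j$ are exchangeable, so $\mathbb Eu_i=1$ and $\mathbb Et=1$.

### A.1 Two lemmas

**Lemma 1.** *There is a random variable $V\ge0$ with $\mathbb E[V\mid T,Y]=1$ and $L\le t\,(V+\delta L)$.*

*Proof.* Let $p_i=w(T,Y_i)/(nL)$, so that $\sum_ip_i=1$. Let $V_i=\frac1m\sum_{j=1}^m w(Z_j,Y_i)$ and $V=\sum_ip_iV_i$. Each $V_i$ has conditional mean $1$, and the $p_i$ depend only on $(T,Y)$.

Since $w(T,Y_i)\le nL$, we have $S_i\le\delta L+V_i$. Jensen's inequality gives
$$t=L\sum_i\frac{p_i}{S_i}\ge\frac{L}{\sum_ip_iS_i}\ge\frac{L}{V+\delta L}.\qquad\blacksquare$$

**Lemma 2.** *Let $w_0,\dots,w_m$ be i.i.d., nonnegative and of mean $1$, with average $S$. For $U>0$ put $Q=\frac1N\sum_j\min(w_j,US)$. Then*
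$$\mathbb E(Q-1)_+\le\sqrt{2U/N}+U/N.$$

*Proof.* Let $S^\circ$ and $Q^\circ$ be the values of $S$ and $Q$ when $w_0$ is replaced by $0$. They are independent of $w_0$, and $\mathbb ES^\circ\le1$.

At most $N/U$ indices $j\ge1$ satisfy $w_j>US^\circ$. Restoring $w_0$ raises each of their summands by at most $Uw_0/N$, and leaves the other summands with $j\ge1$ unchanged. Hence
$$0\le Q-Q^\circ\le 2w_0/N.$$

For $h>0$ let $\psi(q)=\min\{1,(q-1)_+/h\}$. This function is nondecreasing and $(1/h)$-Lipschitz, and
$$(q-1)_+\le(q-1)\psi(q)+h/4.$$

Put $R=\min(w_0,US^\circ)$, so that $\min(w_0,US)\le R+Uw_0/N$. By symmetry of $Q$ in the $w_j$,

$$
\begin{aligned}
\mathbb E[Q\psi(Q)]&=\mathbb E[\min(w_0,US)\,\psi(Q)]\\
&\le \frac UN+\mathbb E[R\,\psi(Q^\circ)]+\frac{2}{Nh}\mathbb E[Rw_0]\\
&\le \frac UN+\mathbb E[w_0\,\psi(Q^\circ)]+\frac{2U}{Nh}\mathbb E[S^\circ w_0]\\
&\le \frac UN+\mathbb E\psi(Q)+\frac{2U}{Nh}.
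\end{aligned}
$$

The last line uses independence and $Q^\circ\le Q$. Therefore $\mathbb E(Q-1)_+\le U/N+2U/(Nh)+h/4$. Take $h=\sqrt{8U/N}$. $\blacksquare$

### A.2 Proof of part (a)

We may assume $\delta\le1$, since the claims are otherwise trivial. Fix $a\in(0,1/2]$ and use the random threshold $\tau=\max(1,\xi/a)$. With $\bar t=\min(t,1/a)$, the acceptance probability is $\varphi=a\bar t\,\mathbf 1_{t>1}$.

**Step 1: a pointwise bound.** We claim that

$$
\varphi+(1-\varphi)L\le
\underbrace{(1-a\bar t)L\,\mathbf 1_{L>1}+(1-a)L\,\mathbf 1_{L\le1}}_{F}
+a\underbrace{\big[\bar t+(L-t)_+\mathbf 1_{t\le1}\big]}_{H}.\tag{4}
$$

There are three cases.

- If $t>1$, the left side is $a\bar t+(1-a\bar t)L$. The claim follows from $\bar t\ge1$.
- If $t\le1$ and $L\le1$, the left side is $L$. The right side is $(1-a)L+a\max(t,L)\ge L$.
- If $t\le1<L$, the left side is $L$. The right side is $L+aL(1-t)\ge L$.

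**Step 2: the term $F$.** We have $(1-a\bar t)\,t=(1-at)_+\,t\le1/(4a)$. Lemma 1 therefore gives
$$(1-a\bar t)L\le\frac{V+\delta L}{4a}.$$
Also $1-a\le1/(4a)$. The event $\{L>1\}$ depends only on $(T,Y)$, so

$$
\mathbb EF\le\frac{\Pr[L>1]+\delta+\mathbb E[L\mathbf 1_{L\le1}]}{4a}=\frac{e^*+\delta}{4a}.\tag{5}
$$

**Step 3: the term $H$.** Put $U=n/a$. Then
$$\bar t=\frac1n\min\Big(\sum_iu_i,\,U\Big)\le\frac1n\sum_i\min(u_i,U).$$
If $t\le1$, every $u_i$ is at most $n\le U$. Hence
$$(L-t)_+\mathbf 1_{t\le1}\le\frac1n\sum_i(S_i-1)_+\min(u_i,U).$$
Adding the two bounds gives $H\le\frac1n\sum_i\max(S_i,1)\min(u_i,U)$.

Condition on $Y_1$, and define $S$ and $Q$ as in Lemma 2 from $w_j=w(Z_j,Y_1)$. By exchangeability and $Q\le S$,
$$\mathbb E[\max(S_1,1)\min(u_1,U)]=\mathbb E\Big[\max(S,1)\frac QS\Big]\le\mathbb E\max(Q,1).$$
Since $U/N=\delta/a$ and $a\le1/2$, Lemma 2 yields

$$
a\,\mathbb EH\le a+\sqrt{2a\delta}+\delta\le a+\sqrt\delta+\delta.\tag{6}
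$$

**Step 4: choice of $a$.** Combining (4), (5) and (6),
$$1-\mathbf{Adv}\le a+\frac{e^*+\delta}{4a}+\sqrt\delta+\delta.$$
The choice $a=1/2$ gives $\mathbf{Adv}\ge A^*/2-3\sqrt\delta$, which is the untuned claim.

If $e^*+\delta\le1$, take $a=\frac12\sqrt{e^*+\delta}$. Then
$$1-\mathbf{Adv}\le\sqrt{e^*+\delta}+\sqrt\delta+\delta\le\sqrt{e^*}+3\sqrt\delta.$$
Some fixed threshold does at least as well as the random one.

If $e^*+\delta>1$, the claimed lower bound is negative. The threshold $\tau=N$ never accepts and has advantage $0$. $\blacksquare$

### A.3 Proof of parts (b) and (c)

**Part (b).** Fix $y$ and let $c=\inf_xw(x,y)$. The variable $w(X,y)$ has mean $1$ and lies in $[c,e^\varepsilon c]$. Therefore

$$
\operatorname{Var}w(X,y)\le(e^\varepsilon c-1)(1-c)\le\sinh^2(\varepsilon/2),\tag{7}
$$

where the last step maximizes over $c$.

The optimal test accepts when $L>1$. When it disagrees with the test $t>1$, the loss is $|L-1|\le|L-t|$. By exchangeability and (7),
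$$A^*-\mathbf{Adv}\le\mathbb E|L-t|\le\mathbb E\big[u_1|S_1-1|\big]=\mathbb E|S_1-1|\le\frac{\sinh(\varepsilon/2)}{\sqrt N}.$$

**Part (c).** Markov's inequality bounds our false-positive rate by $1/\tau$. Let $\phi(T,Y)\in[0,1]$ be the given test. By Lemma 1,
$$L\mathbf 1_{t\le\tau}\le(1-\phi)L+\phi\,\tau(V+\delta L).$$
Taking expectations bounds our false-negative rate by $\beta+\tau(\alpha+\delta)$. Add the two rates and substitute $\tau$. $\blacksquare$

### A.4 Proof of Proposition 1

Given $T$, the summands of $L$ are independent with mean $1$. By (7),
$$A^*=\tfrac12\mathbb E|L-1|\le\frac{\sinh(\varepsilon/2)}{2\sqrt n}.$$

By convexity, $A^*=\mathbb E(L-1)_+\le\mathbb E(w(T,Y_1)-1)_+$. Condition on $Y_1=y$, and bound $(w-1)_+$ by its chord on $[c,e^\varepsilon c]$. The conditional expectation is then at most
$$\frac{e^\varepsilon+1-e^\varepsilon c-1/c}{e^\varepsilon-1}\le\frac{(e^{\varepsilon/2}-1)^2}{e^\varepsilon-1}=\tanh(\varepsilon/4).\qquad\blacksquare$$

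## Appendix B. Proof of Theorem 2 on the Distinct Game

Put $\gamma=\eta/10$.

**Case 1: $K\ge n^2/\gamma^2$.** Then $\kappa\le n(n+1)/(2K)\le\gamma^2$. Run $\mathcal A_{\rm SM}$ with $m=\lceil n/\gamma^2\rceil$. Passing between the two games changes both $A^*$ and $\mathbf{Adv}$ by at most $2\gamma^2$. Theorem 1(a) thus gives
$$\mathbf{Adv}\ge1-\sqrt{1-A^*+2\gamma^2}-3\gamma-2\gamma^2\ge1-\sqrt{1-A^*}-\eta.$$

In the i.i.d. game, the test "$T$ occurs in $Y$" has $\alpha\le n/K\le\gamma^2$ and $\beta\le P$. Theorem 1(c) gives $\mathbf{Adv}\ge1-P-\eta$, which implies the second bound. Use the better of the two thresholds.

For the final claim, take $m=\lceil e^\varepsilon/\gamma^2\rceil$ and apply Theorem 1(b).

**Case 2: $K<n^2/\gamma^2$.** We attain $A^*-\eta$. This suffices for two reasons. First, $A^*\ge1-\sqrt{1-A^*}$. Second, $A^*$ is at least the right side of (1). Indeed, in the distinct game the test "$T$ occurs in $Y$" has false-negative rate at most $P$ and false-positive rate at most $nP/(K-1)$.

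For each $x\in\mathcal X$, create a non-label class with logit $(\log2)\mathbf 1_{y=x}$, using the two-layer block of Section 3.2. Give the $C$ task classes logit $0$. The bias gradient of class $x$ is
$$\frac{n+\#\{i:Y_i=x\}}{K+1+C}.$$
So the server recovers $Y$ up to order, and the order carries no information.

Let $q_x$ be the posterior probability, given $Y$, that $x$ is a record. Given $Y$, the target equals $x$ with probability $q_x/n$ under $b=1$, and with probability $(1-q_x)/(K-n)$ under $b=0$. The difference is

$$
\frac{K}{n(K-n)}\Big(q_x-\frac nK\Big),\qquad\text{and}\quad\frac{K}{n(K-n)}\le2.\tag{8}
$$

Hence the optimal test accepts when $q_T>n/K$.

Let $W$ be the $K\times K$ matrix whose first $n$ rows are $(k(Y_i\mid x))_{x\in\mathcal X}$ and whose other entries are $1$. Let $W'$ be obtained by setting the first $n$ entries of column $T$ to zero. Summing over injective assignments of symbols to records gives
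$$1-q_T=\operatorname{per}W'/\operatorname{per}W.$$

Jerrum et al. (2004) give a randomized algorithm that approximates the permanent of a nonnegative rational matrix within a factor $1\pm\zeta$, with failure probability at most $\zeta$, in time polynomial in the input length and $1/\zeta$. The server can therefore estimate $q_T$ within $\gamma/K$, except with probability $\gamma$. It compares the estimate with $n/K$.

By (8), wrong decisions with $|q_x-n/K|\le\gamma/K$ cost at most $2\gamma$ in total. Failures of the estimate cost at most another $2\gamma$. $\blacksquare$

## Appendix C. Proof of Theorem 3 on Efficient Adversaries

One-way functions yield a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ (Håstad et al., 1999). Two independent outputs of $G$ coincide with negligible probability. Otherwise, comparing a challenge with a fresh output would distinguish $G$ from uniform. So the two games agree up to $o(1)$, and we use the i.i.d. game.

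**Construction.** Write $\rho/n=r/q$ with integers $0<r<q$. A record is a pair $(c,u)$, where $c$ is uniform in $\mathbb Z_q$ and $u$ is an independent output of $G$. The mechanism $\mathcal M_0$ outputs $(c',u')$ as follows:

- $c'$ is uniform on $\{c,\dots,c+r-1\}$;
- independently, $u'=u$ with probability $1-\rho$, and $u'$ is uniform otherwise.

The actual mechanism also replaces $c'$ by a uniform symbol with probability $1/\lambda$. It is $O(\lambda)$-LDP. Its log-likelihood is a linear function of the one-hot encoding of $c'$ plus a randomized-response block, so $s=O(\lambda)$. The extra replacement changes all advantages by $O(n/\lambda)$, so we analyze $\mathcal M_0$.

Write $T=(c_T,u_T)$. Say that $Y_i=(c',u')$ *matches* if $c'\in\{c_T,\dots,c_T+r-1\}$. Under $b=0$, the outputs match independently, each with probability $\rho/n$.

**An unbounded adversary.** Accept if some matching output has $u'=u_T$ or has $u'$ outside the range of $G$.

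Under $b=1$, the target's own output matches. It fails the second condition only if a uniform string falls in the range of $G$, which has probability at most $2^{-\lambda}$.

Under $b=0$, each output satisfies both conditions with probability at most $(\rho/n)(\rho+o(1))$. Hence $1-A^*\le\rho^2+o(1)$.

**Efficient adversaries.** Replace the at most $n+1$ outputs of $G$ in the records and the target by uniform strings. By a hybrid argument, an efficient adversary's advantage changes negligibly.

In the new game, $\mu$ is uniform. Every matching output then has $w(T,Y_i)\ge\rho q/r=n$. So $L\ge1$ whenever some output matches. By (2), every adversary in the new game satisfies
$$1-\mathbf{Adv}\ge\mathbb E[\min(L,1)\mid b=0]\ge1-(1-\rho/n)^n.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 4 on Reference Samples

**Construction.** Take integers $r\ge n^2/\gamma$ and $B\ge(2m+n)/\gamma$. Records lie in $[B]^r$.

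A distribution in the family is specified by lists $\omega_1,\dots,\omega_r\in[B]^{2m}$. Its coordinates are independent. With probability $\gamma$, coordinate $j$ is read from a uniformly chosen slot of $\omega_j$. Otherwise it is uniform on $[B]$.

The mechanism $\mathcal M_0$ outputs $(J,x_J)$ for a uniform $J\in[r]$. The mechanism $\mathcal M$ replaces this by a uniform pair with probability $\gamma$, so its budget is finite.

**An informed adversary.** Accept if some $Y_i=(j,T_j)$ with $T_j$ absent from $\omega_j$. The true-positive rate is at least $(1-\gamma)^2(1-2m/B)$. The false-positive rate is at most $n/B$. So $A^*\ge1-3\gamma$.

**Sample-limited adversaries.** Draw all list entries independently and uniformly. Since $\mathcal M$ post-processes $\mathcal M_0$, we may reveal the outputs $(J_i,v_i)$ of $\mathcal M_0$ to the adversary.

The indices $J_i$ are distinct except with probability at most $n^2/(2r)\le\gamma$. Condition on distinct values of them. Let $C_j=(T_j,Z_{1,j},\dots,Z_{m,j})$ be column $j$ of the target and the references.

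The columns not indexed by any $J_i$ carry no information about $b$. Under $b=0$, the pairs $(C_{J_i},v_i)$ are i.i.d. with a law $\nu_0$, in which $v$ is a fresh draw $F$ from that coordinate. Under $b=1$, one uniformly chosen pair instead has the law $\nu_1$, in which $v=T_j$.

We claim that $d\nu_1/d\nu_0\le4m/\gamma^2$. Fix a coordinate $j$, and condition on the references' values and on the slots they used. At least $m$ slots are unused, and they still hold independent uniform values. If $h$ of the used slots hold the value $v$, then conditionally
$$\Pr[T_j=v]\le\frac1B+\frac{\gamma h}{2m},\qquad
\Pr[T_j=F=v]\ge\Big(\frac{\gamma}{2m}\Big)^2\Big(\frac mB+h\Big).$$
The second bound counts only the cases where $T_j$ and $F$ use the same slot. Its right side is at least $\gamma^2/(4m)$ times the right side of the first. Averaging over the slot information proves the claim.

The likelihood ratio of the adversary's view is therefore an average of $n$ independent variables, each with mean $1$ and variance at most $4m/\gamma^2$. The conditional total variation distance is at most
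$$\frac12\sqrt{\frac{4m}{\gamma^2n}}=\frac1\gamma\sqrt{\frac mn}.$$
Adding $\gamma$ for repeated indices bounds the average advantage over the family. Some member has advantage at most this average. $\blacksquare$

## Appendix E. Proof of Theorem 5 on Attention-based AMI

Write $\ell_x(y)=\langle v_x,(y,1)\rangle$ with $v_x\in\mathbb R^{d+1}$, and fix $B>0$. Tokens have three blocks, of sizes $d+1$, $d+1$ and $1$:

- a pattern $y$ is embedded as $((y,1),\,0,\,0)$;
- prompt $j$ is $(0,\ v_{Z_j}+Be_{d+1},\ \mathbf 1_{j=0})$.

The query map reads the first block and absorbs the usual attention scaling. The key map reads the second block. The value map multiplies the last coordinate by a scalar $\theta$.

A pattern $y$ then has score $0$ with every pattern and score $B+\ell_{Z_j}(y)$ with prompt $j$. Its output is $\theta p_B(y)$, where
$$p_B(y)=\frac{e^{\ell_T(y)}}{N_Xe^{-B}+\sum_{j=0}^me^{\ell_{Z_j}(y)}}.$$

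Sum the outputs over the pattern positions, and use the sum as the logit of a non-label class. Give the $C$ task classes logit $0$. At $\theta=0$, the cross-entropy gradient in $\theta$ equals $\frac1{C+1}\sum p_B(Y_i)$, where the sum runs over all $nN_X$ patterns.

After rescaling, this is a statistic $t_B$ that increases to the statistic $t$ of (3) as $B\to\infty$. Hence $\mathbf 1_{t_B>\tau}\to\mathbf 1_{t>\tau}$ pointwise. By bounded convergence, the advantage converges to that of $\mathcal A_{\rm SM}$. $\blacksquare$
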